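# Self-Confident p-Norm Algorithms with the Optimal Dimension-Free Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-confident p-norm algorithms of Auer and Gentile need a bound on the norm of the comparison vector, but none on its loss or on the instances. In return, their squared leading constant is $8(p-1)$, where tuning in hindsight gives $p-1$. For absolute loss with binary labels, we determine the best dimension-free leading constant for every $2\le p<\infty$. It is the root $\gamma_p$ of an explicit equation. It satisfies $p-1<\gamma_p^2<p$, and $\gamma_p^2-(p-1)\to\ln 4-1$ as $p\to\infty$. We give an algorithm attaining $\gamma_p$ and show that any smaller constant fails in sufficiently high dimension.

For square loss with unrestricted labels, we attain $\gamma_p$ plus a correction that vanishes with the largest share of the total loss incurred in one trial. The resulting bound improves that of Auer and Gentile on every sequence. Among dimension-free bounds of this form $\gamma_p$ is again optimal, and the correction cannot be deleted.

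## 1 Introduction

This paper asks exactly how much an on-line algorithm must pay for not knowing the loss of the best predictor. Our starting point is the work of Auer and Gentile [AG00]. Its main part gives self-confident tunings, that is, tunings driven by the learner's own loss, for the p-norm algorithms of [GLS97, GL99].

### 1.1 A motivating example

Let $2\le p<\infty$ and $1/p+1/q=1$. Suppose the comparison vector $u$ has $q$-norm at most $U$ and the instances have $p$-norm at most $X$, and put $R=UX$. Let $L_T$ be the loss of the learner, $D_{u,T}$ the hinge loss of $u$, and $L_{u,T}$ its square loss. Up to lower-order terms, the bounds we study read

$$L_T\le \tfrac12D_{u,T}+\tfrac12\,C R\sqrt{D_{u,T}}\qquad\text{(absolute loss)},$$

$$L_T\le L_{u,T}+C R\sqrt{2L_{u,T}}\qquad\text{(square loss)}.$$

We call $C$ the *leading constant*. A fixed learning rate chosen in hindsight gives $C=\sqrt{p-1}$. With $k=(p-1)R^2$, the self-confident bound for square loss [AG00, Theorem 8] is

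$$L_T\le L_{u,T}+4k+4\sqrt{kL_{u,T}+k^2},\tag{1}$$

so its leading constant is $\sqrt{8(p-1)}$. The proof of [AG00, Theorem 9] gives the same constant for absolute loss.

### 1.2 Changing the regularizer versus changing the learning rate

Time-varying and scale-free tunings were developed further in [OCC15, OP18], and methods without a learning rate in [GK21, GKO26]. For bounded linear losses, the standard analysis of a decreasing rate loses a factor $\sqrt2$ against the tuned bound [Ora19]. This corresponds to $C=\sqrt{2(p-1)}$.

Sharper results are known for $n$ experts. The coefficient $2\sqrt2$ of $\sqrt{L^*\ln n}$ in [AG00, Theorem 1] was lowered towards $\sqrt2$ in [YES04]. Cai et al. [CGJ+26] showed that an unknown horizon costs only a factor $1+o(1)$ as $n\to\infty$. Closest to our work, Harvey, Liaw, Perkins and Randhawa [HLPR20] found the exact anytime regret for two experts. It is $\frac12\gamma\sqrt t$, where $\gamma\approx1.307$ is a constant from Davis's martingale inequalities [Dav76]. Our $\gamma_2$ is this constant. We know of no earlier determination of the constant for any $p>2$. Mayo [May26] obtains asymptotically sharp small-loss constants in a different problem, with linear losses and comparison balls of exponent at least two.

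Our improvement comes from the regularizer. An adversary can move along the current weight vector, or across it by splitting its coordinates into two halves. These moves give two differential inequalities. The optimal regularizer makes one of them tight near the origin and the other tight farther out.

### 1.3 The learning model

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, its dual $\|\cdot\|_*$, and a compact convex subset $K$ of the unit ball with more than one point. The comparison class is $UK$, where $U>0$ is known. In trial $t$ the learner sees $x_t\in\mathbb R^n$, predicts $\hat y_t$, sees $y_t$, and incurs a loss $l_t$. Learners are deterministic. We write

$$L_T=\sum_{t\le T}l_t,\qquad R_T=U\max\{\|x_t\|_*: t\le T,\ l_t>0\},$$

where an empty maximum is zero.

For *absolute loss*, $y_t\in\{-1,1\}$, $\hat y_t\in[-1,1]$ and $l_t=\frac12|y_t-\hat y_t|$. This is the mistake probability of a random guess with mean $\hat y_t$. We put $D_{u,T}=\sum_{t\le T}\max\{0,1-y_t\,u\cdot x_t\}$.

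For *square loss*, $y_t$ and $\hat y_t$ are real, $l_t=\frac12(y_t-\hat y_t)^2$, and $L_{u,T}=\frac12\sum_{t\le T}(y_t-u\cdot x_t)^2$.

### 1.4 Optimally self-confident algorithms

Let $\gamma_p$ be the unique $z>\sqrt{p-2}$ satisfying

$$(p-1)\,e^{(z^2-p+2)/2}=z\left(\sqrt{p-2}+(p-1)\int_{\sqrt{p-2}}^{z}e^{(s^2-p+2)/2}\,ds\right).\tag{2}$$

Our main result, Theorem 9, is that $\gamma_p$ is the least leading constant for absolute loss that is valid in all dimensions. Theorems 10 and 11 treat square loss, where a correction for dominant single trials is needed.

| $p$ | [AG00] | $\sqrt{2(p-1)}$ | $\gamma_p$ | tuned in hindsight |
|---|---|---|---|---|
| 2 | 2.828 | 1.414 | 1.307 | 1 |
| 3 | 4 | 2 | 1.578 | 1.414 |
| 4 | 4.899 | 2.449 | 1.857 | 1.732 |

Section 2 reduces the absolute loss problem to a question about convex functions on $K$. Section 3 answers that question for $q$-norm balls as the dimension grows.

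## 2 A self-confident algorithm for absolute loss

Call $\rho:K\to[0,\infty)$ *admissible* if it is convex and Lipschitz, and if on every segment in $K$, parametrized at unit speed for $\|\cdot\|$,

$$\rho\,\rho''\ge1\quad\text{almost everywhere}.\tag{3}$$

Let $\Gamma(K)$ be the infimum of $\max_K\rho$ over all admissible $\rho$. For an admissible $\rho$ that is $\Lambda$-Lipschitz, with $\Lambda\ge1$, define

$$\Phi(\theta,s)=\max_{w\in K}\{w\cdot\theta-s\rho(w)\},\qquad \sigma(M)=\tfrac32\Lambda+\sqrt{M+\Lambda^2}.$$

The algorithm is shown in Figure 1. The variable $M$ is twice its current loss, and $R\sigma(M)$ acts as an inverse learning rate. The prediction balances the two possible labels, as in [Cov65, CBFH+97].

> **Initialization:** $\theta=0$, $M=0$, $R=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Receive $x_t$ and let $R'=\max\{R,U\|x_t\|_*\}$. For $y=\pm1$ and $b\in[-1,1]$ let
> $$F_y(b)=\Phi\big(\theta+yUx_t,\,R'\sigma(M+1-yb)\big)-\Phi\big(\theta,R'\sigma(M)\big)-yb.$$
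> 2. If $F_{-1}(1)\le0$, predict $1$. Otherwise, if $F_{1}(-1)\le0$, predict $-1$. Otherwise predict a solution $b$ of $F_1(b)=F_{-1}(b)$.
> 3. Receive $y_t$. If $l_t>0$, set $\theta\leftarrow\theta+y_tUx_t$, $M\leftarrow M+2l_t$ and $R\leftarrow R'$.

*Figure 1: The algorithm for absolute loss.*

**Theorem 1** *Let $\rho\le\gamma$ be admissible and $\Lambda$-Lipschitz, with $\Lambda\ge1$. For every sequence with binary labels, every $T$ and every $u\in UK$, the algorithm in Figure 1 satisfies*

$$2L_T\le D_{u,T}+\gamma R_T\sqrt{D_{u,T}}+\gamma^2R_T^2+3\Lambda\gamma R_T.$$

*This remains true if $D_{u,T}$ is summed only over trials with $l_t>0$.*

**Theorem 2** *Let $U=1$ and $C,c\ge0$. Suppose an algorithm satisfies $2L_T\le D_{u,T}+C\sqrt{D_{u,T}}+c$ for all $T$, all $u\in K$, and all sequences with binary labels and $\|x_t\|_*\le1$. Then $C\ge\Gamma(K)$.*

Extracting a regularizer or potential from a performance guarantee is an established idea [SST11, FRS18, GSJ24]. We need a version that loses nothing in the constant.

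As an illustration, let $K$ be the simplex with the 1-norm, $n\ge2$, $U=1$ and $x_t\in[-1,1]^n$. Let $z>0$ solve $e^{z^2/2}=1+nz^2$. Put $c=1/\int_0^ze^{s^2/2}ds$, so that $c\le z/(e^{z^2/2}-1)=1/(nz)$. Define $f$ on $[0,1]$ by

$$f\Big(c\int_0^\zeta e^{s^2/2}ds\Big)=ce^{\zeta^2/2},\qquad 0\le\zeta\le z.$$

This is the dual form of the potential of [HLPR20, HLP24]; see also [NBC+21]. We have $0\le f'\le z$ and $ff''=1$. By Cauchy–Schwarz, $\rho(w)=\sum_if(w_i)$ satisfies (3). It is $z$-Lipschitz and at most $z+1/z$. If $L^*$ is the loss of the best expert, Theorem 1 gives

$$L_T\le L^*+\sqrt{L^*(\ln n+\ln\ln n+O(1))}+O(\ln n).$$

This is a small-loss counterpart of [CGJ+26], and it also sharpens [AG00, Theorem 1].

### 2.1 Analysis of the algorithm

We use (3) through the following lemma, proved in the appendix.

**Lemma 3** *If $\rho$ is admissible and $w\pm v\in K$, then*

$$\rho(w)^2+\|v\|^2\le\Big(\frac{\rho(w+v)+\rho(w-v)}2\Big)^2.$$

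**Lemma 4** *In every trial, $F_1(b)+F_{-1}(b)\le0$ for all $b\in[-1,1]$.*

*Proof.* Put $\sigma_0=\sigma(M)$ and $\sigma_\pm=\sigma(M+1\mp b)$. Let $\bar\sigma=(\sigma_++\sigma_-)/2$ and $\Delta=|\sigma_+-\sigma_-|/2$. Write the maximizers in the first terms of $F_{\pm1}(b)$ as $w\pm v$, and let $\bar\rho$ be the average of $\rho(w\pm v)$. Bounding $\Phi(\theta,R'\sigma_0)$ from below by its objective at $w$, and using the Lipschitz property, we get

$$\tfrac12\big(F_1(b)+F_{-1}(b)\big)\le R'\big[(1+\Lambda\Delta)\|v\|+\sigma_0\rho(w)-\bar\sigma\bar\rho\big].$$

By Cauchy–Schwarz and Lemma 3, it suffices to show that $(1+\Lambda\Delta)^2+\sigma_0^2\le\bar\sigma^2$.

Let $a_0=\sigma_0-\frac32\Lambda$ and $\bar a=\bar\sigma-\frac32\Lambda$. The definition of $\sigma$ gives

$$\bar a^2+\Delta^2=a_0^2+1,\qquad \bar a-a_0\ge\Delta,\qquad \Delta=\frac{|b|}{2\bar a}\le\frac1{2\Lambda}.$$

Hence $\bar\sigma^2-\sigma_0^2\ge1-\Delta^2+3\Lambda\Delta$. This is at least $(1+\Lambda\Delta)^2$, because $(1+\Lambda^2)\Delta\le\Lambda$. □

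*Proof of Theorem 1.* Suppose both tests in step 2 fail. By Lemma 4, the continuous function $F_1-F_{-1}$ is then negative at $1$ and positive at $-1$. So it has a zero, and at that zero both $F_1$ and $F_{-1}$ are nonpositive. In all three cases, therefore, $F_{y_t}(\hat y_t)\le0$ whenever $l_t>0$.

The function $\Phi$ is nonincreasing in $s$, and $R'\ge R$. Thus each update raises $\Phi(\theta,R\sigma(M))$ by at most $y_t\hat y_t=1-2l_t$. This quantity starts at zero. Bounding its final value from below by the objective at $u/U$, we obtain, with $M=2L_T$ and $B=\gamma R_T$,

$$M\le\sum_{t\le T:\,l_t>0}(1-y_t\,u\cdot x_t)+B\sigma(M)\le D+B\sigma(M).\tag{4}$$

Here $D$ is either version of $D_{u,T}$. Completing the square in (4) gives

$$\big(\sqrt{M+\Lambda^2}-B/2\big)^2\le D+\big(\tfrac32\Lambda+B/2\big)^2.$$

So $\sigma(M)\le\sqrt D+B+3\Lambda$. Substituting this into (4) proves the theorem. □

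### 2.2 Optimality of the algorithm

The next lemma turns a profile of worst-case regrets into an admissible function, by averaging over time on a logarithmic scale. Its proof is in the appendix.

**Lemma 5** *Let $r_0=0,r_1,r_2,\dots$ be convex functions on $K$ with $\sup_Kr_t\le(C+o(1))\sqrt t$. Suppose that, whenever $w\pm v\in K$,*

$$r_t(w)+\|v\|\le\tfrac12\big(r_{t+1}(w+v)+r_{t+1}(w-v)\big).\tag{5}$$

*Then $\Gamma(K)\le C$.*

*Proof of Theorem 2.* For a sequence $S$ of length $t$, let

$$A(S,u)=\sum_{i\le t}y_i(u\cdot x_i-\hat y_i).$$

Since $|u\cdot x_i|\le1$, we have $A(S,u)=2L_t-D_{u,t}$. Given $w\pm v\in K$, choose $x$ with $\|x\|_*\le1$ and $v\cdot x=\|v\|$. Let $S^\pm$ be $S$ followed by $(x,\pm1)$. The last prediction is the same in both sequences, so

$$\tfrac12\big(A(S^+,w+v)+A(S^-,w-v)\big)=A(S,w)+\|v\|.\tag{6}$$

Fix $u_0\in K$. Put $\xi=\sum_{i\le t}y_i\,u_0\cdot x_i$ and $Z(S)=\sqrt{\xi^2+t}-2\sqrt t$. By concavity of the square root,

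$$\tfrac12\big(Z(S^+)+Z(S^-)\big)\le\sqrt{\xi^2+t+2}-2\sqrt{t+1}\le Z(S).$$

For $\epsilon>0$, let $r_t(u)=\sup_S\{A(S,u)-\epsilon Z(S)\}$, where $S$ ranges over sequences of length $t$. These functions are convex, and the last two displays give (5). Moreover $\min_uD_{u,t}\le t+|\xi|$, so for every $u\in K$,

$$A(S,u)\le C\sqrt{t+|\xi|}+c\le C\sqrt t+\epsilon|\xi|+\frac{C^2}{4\epsilon}+c.$$

Hence $r_t\le(C+2\epsilon)\sqrt t+O(1)$. Apply Lemma 5 and let $\epsilon\to0$. □

## 3 Optimal p-norm algorithms

From now on $2\le p<\infty$, the norm is $\|\cdot\|_q$, and $K$ is its unit ball $B_q^n$. Put $\kappa=p-1$ and $z_0=\sqrt{p-2}$. For $z\ge z_0$ let

$$P(z)=\kappa e^{(z^2-z_0^2)/2},\qquad Q(z)=z_0+\int_{z_0}^zP(s)\,ds.$$

The function $zQ(z)-P(z)$ equals $-1$ at $z_0$ and has derivative $Q$. It therefore has a unique zero, which is the number $\gamma_p$ of (2).

With $c=1/Q(\gamma_p)$, define $h$ on $[0,1]$ in two pieces:

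$$h(r)=\sqrt{\kappa(c^2+r^2)}\quad(0\le r\le cz_0),\qquad h\big(cQ(z)\big)=cP(z)\quad(z_0\le z\le\gamma_p).$$

Our regularizer is $\rho_p(w)=h(\|w\|_q)$. For this choice, $\Phi(\theta,s)=\max_{0\le r\le1}\{r\|\theta\|_p-sh(r)\}$. A trial of either algorithm thus needs $O(n)$ operations on vectors, together with scalar computations.

The next two lemmas are proved in the appendix.

**Lemma 6** *We have $\gamma_p^2<p$ and*

$$p-2+\ln4\le\gamma_p^2\le p-2+2\ln\frac{2p}{p-1}.$$

**Lemma 7** *In every dimension, $\rho_p$ is admissible, differentiable, $\gamma_p$-Lipschitz and at most $\gamma_p$. Also $h(r)^2\ge e^{-2}+r^2$.*

### 3.1 Absolute loss

We first show that in high dimension no other regularizer does better.

**Lemma 8** $\displaystyle\lim_{n\to\infty}\Gamma(B_q^n)=\gamma_p$.

*Proof.* Restriction to a coordinate subspace preserves admissibility, so $\Gamma(B_q^n)$ is nondecreasing in $n$. By Lemma 7 it is at most $\gamma_p$. Suppose that for every $n$ there is an admissible $\rho^{(n)}\le C$ on $B_q^n$. We must show that $C\ge\gamma_p$.

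Call a vector *$k$-divisible* if its coordinates can be partitioned into blocks of size $2^k$, on each of which it is constant. For $0<r<1$ let

$$H_k(r)=\sup\{\rho^{(n)}(w):\ n\ge1,\ w\in\mathbb R^n\text{ is }k\text{-divisible},\ \|w\|_q=r\}.$$

These functions decrease with $k$ to a limit $H$ with values in $[0,C]$. Fix $0<d<\min\{r,1-r\}$. We apply Lemma 3 to a $k$-divisible $w$ of norm $r$ in two ways. Each time we take the supremum over $w$ and then let $k\to\infty$.

First take $v=(d/r)w$. Both $w\pm v$ are $k$-divisible, and we obtain

$$H(r)^2+d^2\le\Big(\frac{H(r+d)+H(r-d)}2\Big)^2.\tag{7}$$

Next take $v=(d/r)w$ on one half of each block and $v=-(d/r)w$ on the other half. Both $w\pm v$ are $(k-1)$-divisible. Since $q-1=1/\kappa$, both have norm

$$r_d=\Big(\frac{(r+d)^q+(r-d)^q}2\Big)^{1/q}=r+\frac{d^2}{2\kappa r}+O(d^4).$$

We obtain

$$H(r)^2+d^2\le H(r_d)^2.\tag{8}$$

By (7), $H$ is midpoint convex. Being bounded, it is convex. Let $z(r)$ be its right derivative. Letting $d\to0$ in (7) and (8) gives

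$$H(r)z'(r)\ge1\ \text{ for almost all }r,\qquad H(r)z(r)\ge\kappa r\ \text{ for all }r.\tag{9}$$

In particular, $H$ and $z$ are positive and nondecreasing. Now define

$$\omega(z)=\begin{cases}z/\kappa,&0\le z\le z_0,\\ Q(z)/P(z),&z_0\le z\le\gamma_p,\\ 1/\gamma_p,&z\ge\gamma_p.\end{cases}$$

On the middle interval $\omega'=1-z\omega\ge0$, with equality at $\gamma_p$. Thus $\omega$ is continuous and nondecreasing. On $(z_0,\infty)$ it is continuously differentiable and satisfies $\omega'+z\omega\ge1$.

The function $I(r)=H(r)\,\omega(z(r))$ is nonnegative and nondecreasing. We claim that $I(r)\ge r$ on $(0,1)$. Where $z(r)\le z_0$, this is the second inequality in (9). The remaining values of $r$, if any, form an interval with endpoints $r_1\ge0$ and $1$, and monotonicity gives $I(r_1+)\ge r_1$. Almost everywhere on this interval, the first inequality in (9) gives

$$I'=z\,\omega(z)+Hz'\,\omega'(z)\ge z\,\omega(z)+\omega'(z)\ge1.$$

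A nondecreasing function grows by at least the integral of its derivative, so the claim follows.

Finally, $r\le I(r)\le C/\gamma_p$ for all $r<1$. Hence $C\ge\gamma_p$. □

**Theorem 9** *Let $2\le p<\infty$.*

*(a) In every dimension, for every sequence with binary labels, every $T$ and every $u$ with $\|u\|_q\le U$, the algorithm in Figure 1 with $\rho=\rho_p$ and $\Lambda=\gamma_p$ satisfies*

$$L_T\le\tfrac12D_{u,T}+\tfrac12\gamma_pR_T\sqrt{D_{u,T}}+\tfrac12\gamma_p^2R_T(R_T+3).$$

*(b) For every $0\le C<\gamma_p$, the following holds in all sufficiently large dimensions $n$. There is no algorithm, and no constant $c$ (even one depending on $n$), for which*

$$L_T\le\tfrac12D_{u,T}+\tfrac12C\sqrt{D_{u,T}}+c$$

*holds for all $T$, all $\|u\|_q\le1$, and all sequences with binary labels and $\|x_t\|_p\le1$.*

*Proof.* Lemma 6 gives $\gamma_p>1$, so (a) follows from Theorem 1 and Lemma 7. For (b), Lemma 8 gives $\Gamma(B_q^n)>C$ for all large $n$, and Theorem 2 applies. □

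Part (b) also excludes any locally bounded remainder of order $o(\sqrt{D_{u,T}})$, since such a term can be absorbed by slightly increasing $C$ and enlarging $c$.

### 3.2 Square loss

The algorithm in Figure 2 follows the regularized leader, with the scale-free schedule of Orabona and Pál [OP18] and the regularizer $\rho_p$.

> **Initialization:** $\theta_1=0$, $s_1=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Let $w_t$ maximize $w\cdot\theta_t-s_t\rho_p(w)$ over $B_q^n$, with $w_t=0$ if $s_t=0$.
> 2. Receive $x_t$ and predict $\hat y_t=Uw_t\cdot x_t$.
> 3. Receive $y_t$ and put $g_t=(y_t-\hat y_t)x_t$.
> 4. Set $\theta_{t+1}=\theta_t+g_t$ and $s_{t+1}=\sqrt{s_t^2+\|g_t\|_p^2}$.

*Figure 2: The algorithm for square loss.*

Let $\delta_T=\sqrt{\max_{t\le T}l_t/L_T}$, with $\delta_T=1$ if $L_T=0$. Define

$$\varepsilon_p(\delta)=\min\{\gamma_p,\ 6p\,\delta\ln(e/\delta)\}.$$

**Theorem 10** *Let $2\le p<\infty$. In every dimension, for every sequence with real labels, every $T$ and every $u$ with $\|u\|_q\le U$, the algorithm in Figure 2 satisfies*

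$$\sqrt{2L_T}\le\sqrt{2L_{u,T}}+\big(\gamma_p+\varepsilon_p(\delta_T)\big)R_T.$$

Since $\varepsilon_p\le\gamma_p$ and $\gamma_p^2<2(p-1)$, this always implies $L_T\le L_{u,T}+4\sqrt{kL_{u,T}}+4k$ with $k=(p-1)R_T^2$, which improves (1). If labels and instances are bounded and $L_T\to\infty$, then $\delta_T\to0$ and the leading constant tends to $\gamma_p$. The algorithm does not need to know these bounds.

*Proof.* Write $\gamma=\gamma_p$ and $\rho=\rho_p$, and put

$$E_t=\Phi(\theta_{t+1},s_{t+1})-\Phi(\theta_t,s_t)-w_t\cdot g_t.$$

Trials with $g_t=0$ have $E_t=0$ and are omitted below. Fix any other trial. Abbreviate $s=s_t$, $s'=s_{t+1}$, $w=w_t$, $w'=w_{t+1}$, $G=\|g_t\|_p$ and $d=\|w'-w\|_q\le2$.

Let $m$ be any upper bound for $\rho$ on the segment from $w$ to $w'$. By (3), $\rho$ is $(1/m)$-strongly convex on that segment. The optimality of $w$ therefore gives

$$E_t\le Gd-\frac{sd^2}{2m}-(s'-s)\rho(w').\tag{10}$$

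By Cauchy–Schwarz, $Gd+s\big(m-\frac{d^2}{4m}\big)\le s'\big(m+\frac{d^2}{4m}\big)$. Hence

$$E_t\le(s'-s)\Big(m+\frac{d^2}{4m}-\rho(w')\Big).\tag{11}$$

We use two choices of $m$. First let $m=\gamma$. With $r=\|w'\|_q$, Lemmas 6 and 7 give

$$d^2\le(1+r)^2\le1+3r\le\sqrt{e^2+9}\,\sqrt{e^{-2}+r^2}\le4\gamma\rho(w'),$$

because $e^2+9<16\ln4$. So (11) yields

$$E_t\le\gamma(s'-s).\tag{12}$$

Next let $m=\rho(w')+\gamma d$. Then (11) yields

$$E_t\le(s'-s)\Big(\gamma+\frac1{4\gamma}\Big)d\le\frac{G^2}{s'}\sqrt{\gamma^2+1}\;d.$$

If $E_t>0$, then (10) with $m=\gamma$ forces $sd\le2\gamma G$. Together with $Gd\le2G$, this gives $s'd\le2G\sqrt{\gamma^2+1}$. So in all cases

$$E_t\le2(\gamma^2+1)\frac{G^3}{s'^2}\le3p\,\frac{G^3}{s'^2}.\tag{13}$$

Let $\bar s=(R_T/U)\sqrt{2L_T}$. Then $s_{T+1}\le\bar s$ and $\|g_t\|_p\le\min\{s_{t+1},\delta_T\bar s\}$. Consequently

$$\sum_t\frac{\|g_t\|_p^3}{s_{t+1}^2}\le\int_0^{\bar s^2}\min\Big\{\frac1{\sqrt v},\frac{\delta_T\bar s}{v}\Big\}\,dv=2\bar s\,\delta_T\ln(e/\delta_T).$$

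With (12) and (13), this gives $\sum_tE_t\le\varepsilon_p(\delta_T)\bar s$. Now telescope the definition of $E_t$, and bound the final potential from below by its objective at $u/U$. We get

$$\sum_{t\le T}(y_t-\hat y_t)(u\cdot x_t-\hat y_t)\le\big(\gamma+\varepsilon_p(\delta_T)\big)R_T\sqrt{2L_T}.$$

By Cauchy–Schwarz, the left side is at least $2L_T-2\sqrt{L_TL_{u,T}}$. Dividing by $\sqrt{2L_T}$ finishes the proof, the case $L_T=0$ being trivial. □

**Theorem 11** *Let $2\le p<\infty$ and $C\ge0$. Let $\varepsilon\ge0$ be a bounded function with $\varepsilon(\delta)\to0$ as $\delta\to0$. Suppose that in every dimension some algorithm satisfies*

$$\sqrt{2L_T}\le\sqrt{2L_{u,T}}+C+\varepsilon(\delta_T)\tag{14}$$

*for all $T$, all $\|u\|_q\le1$, and all sequences with real labels and $\|x_t\|_p\le1$. Then:*

*(a) $C\ge\gamma_p$.*

*(b) If $\varepsilon\equiv0$, then $C^2>p$, and hence $C>\gamma_p$.*

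*Proof.* (a) Fix the dimension and use labels $y_i=Y\xi_i$, where $\xi_i=\pm1$ and $Y\to\infty$. The constants in $O(\cdot)$ may depend on $t$, but not on $Y$ or the sequence.

Taking $u=0$ in (14) gives $L_t\le tY^2/2+O(Y)$. It follows by induction that $\hat y_t=O(1)$. Indeed, if the earlier predictions are $O(1)$, then $L_{t-1}=(t-1)Y^2/2+O(Y)$, while one of the two labels gives $l_t\ge Y^2/2+Y|\hat y_t|$.

Hence $\delta_t\to t^{-1/2}$ uniformly as $Y\to\infty$, and

$$L_t-L_{u,t}=Y\sum_{i\le t}\xi_i(u\cdot x_i-\hat y_i)+O(1).$$

By (14), the left side is at most $(C+\varepsilon(\delta_t))Y\sqrt t+O(1)$. Define

$$r_t(u)=\limsup_{Y\to\infty}\ \sup_{(x_i,\xi_i)_{i\le t}}\ \sum_{i\le t}\xi_i(u\cdot x_i-\hat y_i).$$

These functions are convex and at most $(C+o(1))\sqrt t$. The argument for (6) gives (5) for each $Y$, and (5) passes to the upper limit. Lemma 5 yields $C\ge\Gamma(B_q^n)$ for every $n$, and Lemma 8 concludes.

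(b) Let $n=2^m$, and index the coordinates by $\tau\in\{-1,1\}^m$. Let $\phi_0$ be the positive constant vector of unit $p$-norm, and present $(\phi_0,-1)$ repeatedly. Some comparison vector has loss zero, so by (14) the predictions tend to $-1$. Fix $\epsilon>0$. At the first prediction below $-1+\epsilon$, give the label $Y$ instead.

Now fix $a\in(0,1)$. For $j=1,\dots,m$, present the instance $\tau_j\phi_{j-1}/\|\phi_{j-1}\|_p$, where the product is coordinatewise. Give the label $Ya\xi_j\|\phi_{j-1}\|_p$, with the sign $\xi_j$ opposite to the prediction. Put $\phi_j=(1+a\xi_j\tau_j)\phi_{j-1}$. Then

$$\|\phi_j\|_p=\beta^j,\qquad\beta=\Big(\frac{(1+a)^p+(1-a)^p}2\Big)^{1/p}.$$

The sum of $y_tx_t$ over the last $m+1$ trials is $Y\phi_m$. Put $r=\beta^m$, and choose a unit vector $u$ with $u\cdot\phi_m=r$. As $Y\to\infty$,

$$L_T-L_{u,T}\ge Y(1-\epsilon+r)-O(1),\qquad 2L_{u,T}=Y^2\Big(1+a^2\frac{r^2-1}{\beta^2-1}\Big)+O(Y).$$

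Substituting in (14), and letting $Y\to\infty$ and then $\epsilon\to0$, gives

$$C^2\ge\frac{(1+r)^2}{1+a^2(r^2-1)/(\beta^2-1)}.$$

For $p\le3$ take $m=0$, which gives $C^2\ge4$. For $p>3$ let $m\to\infty$ and $a\to0$, keeping $r=p-2$. Since $\beta^2-1\sim(p-1)a^2$, we get $C^2\ge(p-1)^2/(p-2)>p$. □

The proof uses arbitrarily large labels. It does not exclude smaller constants in bounds with an additive term that is quadratic in a bound on the labels.

## 4 Conclusions and open problems

For absolute loss with binary labels, we have found the optimal dimension-free leading constant of self-confident p-norm learning for every $2\le p<\infty$. Its square exceeds the tuned value $p-1$ by less than one, and the excess tends to $\ln4-1$. The same constant is optimal for square loss among dimension-free bounds of the form (14).

We have not determined the best constant in (14) when $\varepsilon\equiv0$, and we do not claim that the worst-case value $2\gamma_p$ of Theorem 10 is optimal there. We have also not estimated the rate at which $\Gamma(B_q^n)$ approaches $\gamma_p$.

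## A Appendix

Here we prove Lemmas 3, 5, 6 and 7. We use two standard facts about a convex function of one variable. Its pointwise second derivative exists almost everywhere and is the density of the absolutely continuous part of its distributional second derivative. If this density is at least $m$, the function remains convex after subtracting $mt^2/2$.

### Proof of Lemma 3

Assume $v\ne0$ and put $\hat v=v/\|v\|$. For $|t|\le\|v\|$ let $g(t)=\frac12(\rho(w+t\hat v)+\rho(w-t\hat v))$. By (3) and Cauchy–Schwarz, $gg''\ge1$ almost everywhere. Since $g$ is nonnegative and convex, $g^2$ is convex, and $(g^2)''\ge2$ almost everywhere. Thus $g(t)^2-t^2$ is convex and even, so its value at $\|v\|$ is at least its value at $0$. □

### Proof of Lemma 5

Taking $v=0$ in (5) shows that $0\le r_t\le r_{t+1}$. The convex functions

$$\bar r_k=\frac1{\ln k}\sum_{t=1}^kt^{-3/2}r_t$$

therefore satisfy $0\le\bar r_k\le C+o(1)$. Uniformly bounded convex functions are uniformly Lipschitz on compact subsets of the relative interior of $K$. So a subsequence converges there, locally uniformly, to a convex function $\bar\rho$ with values in $[0,C]$.

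Restrict all functions to an open unit-speed segment in the relative interior. Let $\chi\ge0$ be smooth and compactly supported on the segment, and let $a>0$. For large $t$, apply (5) to $r_{t-1}$ and $r_t$ with a step of length $a/\sqrt t$, and integrate against $\chi$. Moving the two shifts onto $\chi$ and using Taylor's formula gives

$$\frac a{\sqrt t}\int\chi\le\int\chi\,(r_t-r_{t-1})+\frac{a^2}{2t}\int\chi''r_t+O(t^{-3/2}).$$

Multiply by $t^{-1/2}$ and sum up to $k$. Summation by parts gives

$$\sum_{t\le k}t^{-1/2}(r_t-r_{t-1})=\tfrac12\sum_{t\le k}t^{-3/2}r_t+O(1),$$

uniformly on $K$. Dividing by $\ln k$ and passing to the limit along the subsequence, we get

$$2a\int\chi\le\int\chi\bar\rho+a^2\int\chi''\bar\rho.$$

Hence, almost everywhere on the segment, $2a\le\bar\rho+a^2\bar\rho''$ for all rational $a>0$. This implies $\bar\rho\bar\rho''\ge1$.

Finally, take $w_0$ in the relative interior and $0<\lambda<1$. The function $\rho(w)=\bar\rho(w_0+\lambda(w-w_0))/\lambda$ is convex and Lipschitz on all of $K$, satisfies (3), and is at most $C/\lambda$. Let $\lambda\to1$. □

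### Proof of Lemma 6

The definition of $\gamma_p$ gives $\int_{z_0}^{\gamma_p}Q=1$. For $z>z_0$ we have $Q'=P>1$, and so $Q(z)>z$. Thus $(\gamma_p^2-z_0^2)/2<1$, which means $\gamma_p^2<p$.

Let $J(z)=ze^{(z^2-z_0^2)/2}$. Then $J(z_0)=Q(z_0)$ and $J'/Q'=(1+z^2)/\kappa$. On $[z_0,\gamma_p]$ this ratio lies between $1$ and $\frac{p+1}{p-1}$. So $Q\le J\le\frac{p+1}{p-1}Q$ there. Integration gives

$$1\le e^{(\gamma_p^2-z_0^2)/2}-1\le\frac{p+1}{p-1},$$

which is the claim. □

### Proof of Lemma 7

At $r=cz_0$, both pieces of $h$ have value $c\kappa$, slope $z_0$ and second derivative $1/(c\kappa)$. On the first piece, $hh'=\kappa r$ and $hh''=\kappa^2c^2/h^2\ge1$. On the second, $h'=z$ and $hh''=1$, so $(hh')'=1+z^2\ge\kappa$. Thus throughout $[0,1]$,

$$hh''\ge1,\qquad hh'\ge\kappa r.\tag{15}$$

Also $h'(0)=0$ and $h(1)=h'(1)=\gamma_p$. It follows that $\rho_p$ is convex, differentiable, $\gamma_p$-Lipschitz and at most $\gamma_p$.

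Let $\|v\|_q=1$ and $N(t)=\|w+tv\|_q$. Discard the coordinates that vanish identically on this line. For all but finitely many $t$ the other coordinates are nonzero, and

$$\kappa NN''=N^{2-q}\sum_i|w_i+tv_i|^{q-2}v_i^2-N'^2\ge1-N'^2,$$

by Hölder's inequality. Together with (15) and $N''\ge0$, this gives

$$\rho_p\rho_p''=hh''N'^2+hh'N''\ge N'^2+\kappa NN''\ge1.$$

So $\rho_p$ is admissible.

Lastly, Lemma 6 gives $h(0)=\gamma_p\kappa^{-1/2}e^{-(\gamma_p^2-z_0^2)/2}>1/e$. Integrating the second inequality in (15) gives $h(r)^2\ge h(0)^2+\kappa r^2\ge e^{-2}+r^2$. □
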